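# Dimension-Free Exponentiated Gradient without Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We present an online learning algorithm for linear predictors in Hilbert spaces that needs neither the norm of the competitor nor the convexity of the losses. On arbitrary Lipschitz losses, its expected regret against a competitor of norm $U$ is $\mathcal O(1+U\sqrt{T\log(1+UT)})$. This rate is optimal already for linear losses, and it was previously known for convex ones. For non-convex losses, the existing tools give $\mathcal O(U\sqrt T\log T)$, even when $U$ is known. The analysis is a chaining argument over ridge predictors driven by Gaussian labels. It extends to vector-valued predictions, and it yields a second algorithm that adapts to the observed Lipschitz constants. A lower bound shows that the dependence on the horizon, the dimension and the number of outputs is optimal up to a constant.

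## 1 Introduction

In online learning, a predictor is tested on each example before it can learn from it. Its performance is measured by the regret, the excess of its cumulative loss over that of a fixed competitor. With linear and kernel predictors, the norm of a good competitor $u$ is rarely known, so one wants a guarantee that holds for all $u$ at once.

The Dimension-Free Exponentiated Gradient (DFEG) of Orabona [18] gives such a guarantee in any Hilbert space. For convex Lipschitz losses and bounded inputs, its regret is $\mathcal O(1+\|u\|\sqrt T\log(1+\|u\|T))$. McMahan and Orabona [16] improved this to

$$
\mathcal O\Big(1+\|u\|\sqrt{T\log(1+\|u\|T)}\Big),\tag{1}
$$

which matches the lower bounds in [18, 22].

These results, and their later refinements, start by replacing each loss with a tangent. This excludes the ramp and sigmoid losses, truncated regression losses, and most models with a nonlinear link. Indeed, it excludes every non-constant bounded loss on $\mathbb R$.

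In this paper we show that **the optimal rate (1) holds without convexity**, in any dimension. More precisely, we prove three results.

- Theorem 1 gives a randomized algorithm for arbitrary Lipschitz losses of $k$ linear outputs. For $k=1$ its regret is at most (1), and it is smaller when the spectrum of the data decays.
- Theorem 2 gives an algorithm that, like DFEG, chooses its weight vector knowing only the size of the next input. It extends the gradient-adaptive bound of [7] to non-convex losses.
- Theorem 3 is a matching lower bound. It shows that, without convexity, a $\sqrt{\log T}$ factor remains even if $\|u\|$ is known.

The results concern the achievable regret. We do not claim that the algorithms run in polynomial time.

### 1.1 Related works

For convex losses, the bound (1) can also be obtained by coin betting [19]. Later algorithms replace $T$ by the sum of the squared gradients [7, 13, 17], sharpen the leading constant [25, 26], remove the need for a gradient bound [6, 12], or adapt to the gradient variation [27]. Bounds that measure the data only along the competitor appear in [17]. All these guarantees use convexity.

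For general non-convex losses on a bounded domain, the regret depends polynomially on the dimension, see for example [23]. The dimension-free results closest to ours come from sequential complexities. On a ball of known radius $U$, the contraction lemma of Rakhlin, Sridharan and Tewari [21] gives $\mathcal O(U\sqrt T\log^{3/2}T)$. The fractional covers of Block, Dagan and Rakhlin [2] improve this to $\mathcal O(U\sqrt T\log T)$, which is the best published bound we know. Model selection [9, 10] removes the knowledge of $U$ but inherits these factors. The factor $\log T$ arises because each of $\log T$ scales is charged its own worst case. We show that a single sequence of inputs cannot be that hard at all the scales.

Our proofs use several known ideas. Chaining was made algorithmic in [3, 4, 11] and combined with relative entropy in [1]. The comparison of Gaussian measures is standard in Bayesian online regression [14]. The spectral sum in our bound is the classical entropy integral of an ellipsoid [24, Section 2.5]. We add up betting strategies as in [5, 19], and we adapt the constraint and multi-scale reductions of [7]. Theorem 2 also uses symmetrization and relaxations [10, 20, 21]. The main new step is Lemma 3, which attains the entropy integral of the ellipsoid with predictors that do not know the future inputs.

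## 2 Problem setting and definitions

Let $\mathbb X$ be a separable real Hilbert space of dimension $d\le\infty$, and fix $k\ge1$. An input is a list of $k$ vectors of $\mathbb X$, regarded as the rows of a linear map $X:\mathbb X\to\mathbb R^k$. We write $\|X\|_F^2$ for the sum of the squared norms of the rows. The setting of [18] is $k=1$, where $X_tw=\langle w,x_t\rangle$.

In round $t$, the algorithm receives $X_t$ and chooses a distribution $P_t$ on $\mathbb R^k$. A loss $\ell_t:\mathbb R^k\to\mathbb R$ is then revealed, and the algorithm pays $\ell_t(\hat y_t)$, where $\hat y_t$ is drawn from $P_t$. The only assumption is that $\ell_t$ is $L$-Lipschitz in the Euclidean norm. The regret is

$$
R_T(u)=\sum_{t=1}^T\mathbb E_{\hat y\sim P_t}\ell_t(\hat y)-\sum_{t=1}^T\ell_t(X_tu).
$$

Our upper bounds hold for every sequence, so $\ell_t$ may depend on $P_t$ and on the earlier draws.

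Randomization is necessary. Against deterministic predictions, repeat a unit vector $x$ with $\ell_t(y)=-|y-\hat y_t|$. The regret against $x$ or $-x$ is then at least $T$. For convex losses, on the other hand, predicting the mean of $P_t$ preserves all our bounds, by Jensen's inequality.

List the rows of $X_1,X_2,\dots$ in order as $v_1,v_2,\dots$, and let $K_n$ be the Gram matrix of the first $n$ of them. Let $s_1\ge s_2\ge\dots$ be the square roots of the eigenvalues of $K_{kT}$. Define

$$
\Gamma_T=\sum_i\frac{s_i}{\sqrt i},\qquad Y_T(u)=\Big(\sum_{t=1}^T\|X_tu\|^2\Big)^{1/2}\le s_1\|u\|.
$$

By the Cauchy–Schwarz inequality,

$$
\Gamma_T^2\le\log(ekT)\sum_{t=1}^T\|X_t\|_F^2.\tag{2}
$$

We denote by $\mathcal L$ the set of 1-Lipschitz functions $f:\mathbb R^k\to\mathbb R$ with $f(0)=0$. It is convex. By the Arzelà–Ascoli theorem, it is compact and metrizable for locally uniform convergence.

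We use two standard facts.

- **Minimax theorem** [8]. Let $A$ be a compact convex subset of a Hausdorff topological vector space, and let $B$ be convex. If $J:A\times B\to\mathbb R$ is affine in each argument and continuous in the first, then $\max_A\inf_BJ=\inf_B\max_AJ$.
- **Change of measure.** If $Z$ is $Q$-integrable, then $\log\mathbb E_\pi e^Z\ge\mathbb E_QZ-\mathrm{KL}(Q\|\pi)$.

The notation $\mathcal O(\cdot)$ hides only absolute constants.

## 3 Chained Exponentiated Gradient

The algorithm runs unnormalized exponentiated gradient updates [15] on differences between pairs of predictors. We first describe these predictors.

**Ridge predictors.** Fix $\lambda,\sigma>0$. For a sequence $\omega$ of fictitious real labels, let

$$
A_n=\lambda I+\sum_{l\le n}v_lv_l^\top,\qquad \hat\omega_n=\Big\langle v_n,\,A_n^{-1}\sum_{l\le n}\omega_lv_l\Big\rangle .
$$

The prediction in round $t$ is $e_t(\omega)=(\hat\omega_{k(t-1)+1},\dots,\hat\omega_{kt})\in\mathbb R^k$. The labels have a prior $\pi$ under which

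$$
(\omega_1,\dots,\omega_n)\sim\mathcal N\big(0,\sigma^2(I+K_n/\lambda)\big).
$$

These laws are consistent as $n$ grows. Both $e_t$ and the law of the labels it uses are known once $X_t$ is received. They depend only on inner products of the inputs, so kernels can be used.

**Links.** Given parameters $\epsilon,U_0>0$, set

$$
\rho=\frac{\epsilon}{30L},\qquad U_i=2^iU_0,\qquad r_j=2^j\rho\qquad(i,j\in\mathbb Z).
$$

For an integer $m\ge1$, predictor $(i,j,m)$ is the ridge predictor with $\lambda=r_j^2/U_i^2$ and $\sigma^2=r_j^2/m$. Predictor $(i,j,0)$ always outputs $0$, and its prior is a point mass.

A *link* is a tuple of integers $\alpha=(i,j,m,m')$ with $m\ge1$ and $m'\ge0$. It joins the fine predictor $(i,j,m)$, denoted by $e^+$, to the coarse predictor $(i,j+1,m')$, denoted by $e^-$. Its prior $\pi_\alpha$ is the product of their priors. Set

$$
c_\alpha=\frac{\rho\,2^{-|j|-m-m'}}{(1+|i|)^2},\qquad
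\kappa_\alpha=m+m'+\log\frac{r_j}{c_\alpha},\qquad
\eta_\alpha=\frac{\sqrt{\kappa_\alpha}}{3r_j}.
$$

In the pseudo-code, $e_t^\pm$, $\delta_t$, $q_t$, $\Delta_t$ and $W_t$ are functions of the link and of its labels.

---

**Algorithm 1** Chained Exponentiated Gradient.

**Parameters:** $L,\epsilon,U_0>0$. **Initialize:** $W_0=c_\alpha$.

**For** $t=1,2,\dots$

1. Receive $X_t$. Set $\delta_t=\|e_t^+-e_t^-\|$ and $q_t=W_{t-1}\tanh(\eta_\alpha\delta_t)/\delta_t$, with $q_t=0$ if $\delta_t=0$.
2. Form the linear functional $M_t(f)=\sum_\alpha\mathbb E_{\pi_\alpha}\big[q_t\,(f(e_t^+)-f(e_t^-))\big]$.
3. Apply Lemma 1 to $M_t$ with tolerance $2^{-t}\rho$, obtaining a distribution $P_t$ and a function $\varphi_t\in\mathcal L$. Predict according to $P_t$.
4. Receive $\ell_t$. Set $f_t=(\ell_t-\ell_t(0))/L$ and $g_t=(f_t+\varphi_t)/2$.
5. Set $\Delta_t=g_t(e_t^-)-g_t(e_t^+)$ and $W_t=W_{t-1}\exp\big(\eta_\alpha\Delta_t-\eta_\alpha^2\delta_t^2/2\big)$.

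---

Our main result, proved in Section 4, is the following.

**Theorem 1.** *For any inputs, any $L$-Lipschitz losses, convex or not, any $T$ and any $u\in\mathbb X$, Algorithm 1 satisfies*

$$
R_T(u)\le\epsilon+222\,L\|u\|\Gamma_T+43\,L\,Y_T(u)\sqrt{\Lambda_T(u)},
$$

*where*

$$
\Lambda_T(u)=2+\log\Big(1+\frac{30LY_T(u)}{\epsilon}\Big)+\log\Big(2+\Big|\log_2\frac{\|u\|}{U_0}\Big|\Big).
$$

*For $u=0$ the bound reads $R_T(0)\le\epsilon$.*

The next corollary puts the bound in a more familiar form. Its first part uses the same kind of data-dependent quantity as DFEG.

**Corollary 1.** *Run Algorithm 1 with $U_0=\epsilon/L$.*

*(a) If $k=1$ and $H=1+\sum_{t\le T}\max(\|x_t\|,\|x_t\|^2)$, then*

$$
R_T(u)=\mathcal O\Big(\epsilon+L\|u\|\sqrt{H\log(1+L\|u\|H/\epsilon)}\Big).
$$

*(b) If $k\le d$ and every $X_t$ has operator norm at most 1, then*

$$
R_T(u)=\mathcal O\Big(\epsilon+L\|u\|\sqrt{kT\big(1+\log\min(d/k,T)\big)}+L\|u\|\sqrt{T\log(1+L\|u\|T/\epsilon)}\Big).
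$$

Compared with Theorem 1 of [18], part (a) drops convexity and has the logarithm under the square root. The logarithm in $\|u\|/\epsilon$ is necessary by the lower bounds of [18, 22]. Those bounds apply here because they use linear losses in one fixed direction, for which neither randomizing nor seeing the input helps.

Algorithm 1 looks at $X_t$ before predicting, whereas DFEG chooses a weight vector from $\|x_t\|$ and the past alone. The next theorem works with this weaker information. It also adapts to the actual Lipschitz constant $L_t$ of each loss, which is not known in advance.

**Theorem 2.** *Suppose that before round $t$ the learner receives only a number $h_t>0$ with $L_t\|X_t\|_F\le h_t$. Let*

$$
V_T=\sum_{t\le T}L_t^2\|X_t\|_F^2,\qquad G_T=\max_{t\le T}h_t.
$$

*For any $\epsilon,U_0>0$ there is an algorithm that draws $w_t\in\mathbb X$ before seeing $X_t$, predicts $X_tw_t$, and satisfies, for all $T$, $R_T(0)\le\epsilon$ and*

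$$
R_T(u)\le\epsilon+\mathcal O\Big(\|u\|\sqrt{V_T\Lambda'}+\|u\|G_T\Lambda'\Big)\qquad\text{for all }u\ne0,
$$

*where $\Lambda'=\log(ekT)+\log(1+\|u\|G_T/\epsilon)+\log(2+|\log_2(\|u\|/U_0)|)$.*

For $k=1$, $h_t=G$ and $U_0=\epsilon/G$, one can replace $\Lambda'$ by $\log(1+\|u\|GT/\epsilon)$ at an additive cost of $\mathcal O(\epsilon)$, see Section 7.5. If the losses are convex, we may play the mean of $w_t$ and give the algorithm the tangent loss at that point. Then $V_T$ is the sum of the squared gradient norms, and we recover the gradient-adaptive rate of [7] as a special case.

It remains to ask whether the middle term of Corollary 1(b) is needed. The answer is yes, even with a known radius and no constraint on the regret against the origin.

**Theorem 3.** *Let $1\le k\le d$, $T\ge k^2$ and $U>0$. For any algorithm, there are inputs with orthonormal rows, $L$-Lipschitz losses, and a competitor with $\|u\|\le U$ such that*

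$$
R_T(u)\ge\frac{LU}{120}\sqrt{kT\big(1+\log\min(d/k,T)\big)}.
$$

Theorem 1 with $U_0=U$ and $\epsilon=LU\sqrt T$ matches this bound up to a constant, see Section 7.5. In particular, for $k=1$ and $d\ge T\ge2$, the minimax regret on a known ball is $\Theta(LU\sqrt{T\log T})$. The proofs of Corollary 1 and of Theorems 2 and 3 are in the supplementary material.

## 4 Analysis

We first show that the regret is small whenever the weights of some links become large. We then exhibit, for each competitor, a suitable chain of links. The lemmas are proved in the supplementary material.

### 4.1 Signed predictions and exponentiated gradient

The functional $M_t$ acts like a signed measure, so we cannot sample from it. The following lemma converts it into a distribution, in exchange for a change in the loss. It is the constraint reduction of [7], carried out in the norm dual to the Lipschitz norm.

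**Lemma 1.** *Let $M$ be a linear functional on the Lipschitz functions that is continuous on $\mathcal L$, and let $\gamma>0$ be a tolerance. There are a finitely supported distribution $P$ on $\mathbb R^k$ and a function $\varphi\in\mathcal L$ such that, for all $f\in\mathcal L$ and $y\in\mathbb R^k$,*

$$
\mathbb E_Pf-f(y)\le2\big(M(g)-g(y)\big)+\gamma,\qquad\text{where } g=(f+\varphi)/2\in\mathcal L.
$$

With this lemma the links can be updated independently, without any normalization.

**Lemma 2.** *Algorithm 1 is well defined, and for all $T$ and $u$,*

$$
\frac{R_T(u)}{L}\le29\rho-2\sum_{t=1}^Tg_t(X_tu)-2\sum_\alpha\mathbb E_{\pi_\alpha}W_T.
$$

### 4.2 Proof of the main result

Fix $T$ and define

$$
\psi(z)=\log(1+z)-\frac z{1+z},\qquad D(\lambda)=\sum_i\psi(s_i^2/\lambda).
$$

Since $\psi'(z)=z/(1+z)^2$, the function $\psi$ is increasing on $[0,\infty)$ and satisfies $0\le\psi(z)\le z^2/2$. In particular, $D$ is nonincreasing.

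The next lemma says that a ridge predictor tracks $u$ when its labels are noisy outputs of $u$. Both the tracking error and the distance from the prior are controlled by $D$.

**Lemma 3.** *Consider the ridge predictor with parameters $\lambda,\sigma$, and restrict $\pi$ to the first $kT$ labels. Let $Q$ be the law of $\omega_n=\langle u,v_n\rangle+\sigma\xi_n$, $n\le kT$, with independent standard Gaussians $\xi_n$. Then*

$$
\mathrm{KL}(Q\|\pi)\le\frac12\Big(D(\lambda)+\frac{\lambda\|u\|^2}{\sigma^2}\Big),\qquad
\mathbb E_Q\sum_{t=1}^T\|e_t-X_tu\|^2\le\lambda\|u\|^2+2\sigma^2D(\lambda).
$$

It is essential that $D$ appears here instead of the usual log-determinant. With $\log(1+z)$ in place of $\psi(z)$, a small eigenvalue would be charged again at every coarser scale, and the following integral would diverge.

**Lemma 4.** $\displaystyle\int_0^\infty\sqrt{D(s^2)}\,ds\le2\Gamma_T$.

*Proof of Theorem 1.* Write $Y=Y_T(u)$. If $Y=0$, then $g_t(X_tu)=0$ for all $t$, and Lemma 2 gives $R_T(u)\le\epsilon$. So assume $Y>0$.

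**Step 1: the chain.** Choose integers $i$ and $J$ with

$$
\|u\|\le U_i<2\|u\|,\qquad Y\le r_J<2Y.
$$

For $j<J$, let $D_j=D(r_j^2/U_i^2)$ and $m_j=\lfloor D_j\rfloor+1$. Let $m_J=0$. Then $m_{j+1}\le m_j$ for all $j<J$.

Let $e^j$ be predictor $(i,j,m_j)$, and let $\pi_j$ be its prior. For $j<J$, let $Q_j$ be the law in Lemma 3, and let $Q_J=\pi_J$. For every $j\le J$,

$$
\mathrm{KL}(Q_j\|\pi_j)\le m_j,\qquad \mathbb E_{Q_j}\sum_{t=1}^T\|e^j_t-X_tu\|^2\le3r_j^2.\tag{3}
$$

For $j<J$ this follows from Lemma 3, because $\lambda\|u\|^2\le r_j^2$, $\sigma^2=r_j^2/m_j$ and $D_j\le m_j$. For $j=J$ it follows from $e^J=0$ and $Y\le r_J$.

The functions $g_t$ do not depend on the fictitious labels, which are integrated out in $M_t$. Define

$$
E_j=\mathbb E_{Q_j}\sum_{t=1}^Tg_t(e_t^j).
$$

Since $g_t\in\mathcal L$, (3) and the Cauchy–Schwarz inequality give

$$
E_J=0,\qquad\Big|E_j-\sum_{t=1}^Tg_t(X_tu)\Big|\le\sqrt{3T}\,r_j\to0\quad\text{as }j\to-\infty.\tag{4}
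$$

**Step 2: one link.** Fix $j<J$ and consider the link $\alpha_j=(i,j,m_j,m_{j+1})$. Denote its parameters by $c$, $\kappa_j$ and $\eta$. Under $Q=Q_j\otimes Q_{j+1}$, (3) and Minkowski's inequality give

$$
\mathbb E_Q\sum_t\Delta_t=E_{j+1}-E_j,\qquad
\mathbb E_Q\sum_t\delta_t^2\le3(r_j+r_{j+1})^2=27r_j^2,
$$

and $\mathrm{KL}(Q\|\pi_{\alpha_j})\le m_j+m_{j+1}$. By the change of measure inequality, and then by $e^x\ge1+x$,

$$
\begin{aligned}
\mathbb E_{\pi_{\alpha_j}}W_T
&\ge\frac1\eta\exp\Big(\log(c\eta)+\eta(E_{j+1}-E_j)-\tfrac{27}2\eta^2r_j^2-m_j-m_{j+1}\Big)\\
&\ge E_{j+1}-E_j-\tfrac{27}2\eta r_j^2-\frac{\kappa_j}\eta+\frac{1+\log(\eta r_j)}{\eta}.
\end{aligned}
$$

By the definition of $c$,

$$
\kappa_j=(1+\log2)(m_j+m_{j+1})+(j+|j|)\log2+2\log(1+|i|).\tag{5}
$$

Hence $\kappa_j\ge1+\log2$ and $\eta r_j=\sqrt{\kappa_j}/3\ge1/e$, so $1+\log(\eta r_j)\ge0$. Substituting the value of $\eta$, we get

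$$
\mathbb E_{\pi_{\alpha_j}}W_T\ge E_{j+1}-E_j-\tfrac{15}2r_j\sqrt{\kappa_j}.\tag{6}
$$

**Step 3: summing over the scales.** All the weights are nonnegative, so in Lemma 2 we may keep only the links $\alpha_j$ with $j_0\le j<J$. Apply (6), telescope, and let $j_0\to-\infty$. By (4), the terms involving $g_t$ cancel, and

$$
\frac{R_T(u)}L\le29\rho+15\sum_{j<J}r_j\sqrt{\kappa_j}.\tag{7}
$$

For $j<J$ we have $r_j<Y$, so $(j+|j|)\log2\le2\log(1+Y/\rho)$. Moreover, $m_j+m_{j+1}\le2D_j+2$ and $|i|\le1+|\log_2(\|u\|/U_0)|$. Therefore (5) gives

$$
\kappa_j\le3.4\,D_j+2\Lambda_T(u).
$$

We have $\sum_{j<J}r_j=r_J<2Y$. By the monotonicity of $D$ and Lemma 4,

$$
\sum_{j<J}r_j\sqrt{D_j}\le2\sum_{j<J}\int_{r_j/2}^{r_j}\sqrt{D(r^2/U_i^2)}\,dr\le4U_i\Gamma_T\le8\|u\|\Gamma_T.
$$

Insert these estimates in (7). The theorem follows from $29L\rho\le\epsilon$, $120\sqrt{3.4}<222$ and $30\sqrt2<43$. $\square$

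## 5 Examples

We illustrate the bounds on three problems with non-convex losses.

**Kernel classification.** Let $\|x_t\|\le1$ and $y_t\in\{\pm1\}$. Use the ramp loss $\min(1,\max(0,1-y_t\hat y))$ and predict the sign of $\hat y_t$. By Corollary 1(a), for every $u$ the expected number of mistakes is at most

$$
\#\{t\le T:\ y_t\langle u,x_t\rangle<1\}+\mathcal O\Big(1+\|u\|\sqrt{T\log(1+\|u\|T)}\Big).
$$

Each outlier is charged at most 1, whereas in a hinge loss bound it can be charged $1+\|u\|$.

**Smooth kernels.** Suppose that $k=1$ and $s_i^2\le T\,i^{-p}$ for some $p>1$. Then $\Gamma_T\le\sqrt T\sum_ii^{-(p+1)/2}$, and the series converges. So the second term of Theorem 1 has no logarithmic factor, although the dimension may be infinite.

**Unconstrained non-convex optimization.** Take $\mathbb X=\mathbb R^d$, $k=d$ and $X_t=I$. The losses are now arbitrary $L$-Lipschitz functions on $\mathbb R^d$, and Corollary 1(b) gives

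$$
R_T(u)=\mathcal O\Big(\epsilon+L\|u\|\sqrt{T\big(d+\log(1+L\|u\|T/\epsilon)\big)}\Big).
$$

## 6 Discussion

We have shown that convexity is not needed for the optimal dimension-free regret against competitors of unknown norm. Lipschitz continuity is enough, and the guarantee extends to several outputs and to Lipschitz constants that are observed only after the prediction.

Two limitations remain. Our constants are large, so on convex losses the algorithms of [25, 26] keep their advantage in the leading constant. Also, Algorithm 1 involves countably many Gaussian integrals, and the algorithm of Theorem 2 is defined through a minimax problem. It would be interesting to know which non-convex losses allow the same regret in polynomial time.

## References

[1] J.-Y. Audibert and O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. *JMLR*, 2007.

[2] A. Block, Y. Dagan, and A. Rakhlin. Majorizing measures, sequential complexities, and online learning. *COLT*, 2021.

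[3] N. Cesa-Bianchi, P. Gaillard, C. Gentile, and S. Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. *COLT*, 2017.

[4] N. Cesa-Bianchi and G. Lugosi. On prediction of individual sequences. *Annals of Statistics*, 1999.

[5] A. Cutkosky. Combining online learning guarantees. *COLT*, 2019.

[6] A. Cutkosky and Z. Mhammedi. Fully unconstrained online learning. arXiv:2405.20540, 2024.

[7] A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. *COLT*, 2018.

[8] K. Fan. Minimax theorems. *PNAS*, 1953.

[9] D. J. Foster, S. Kale, M. Mohri, and K. Sridharan. Parameter-free online learning via model selection. *NIPS*, 2017.

[10] D. J. Foster, A. Rakhlin, and K. Sridharan. Adaptive online learning. *NIPS*, 2015.

[11] P. Gaillard and S. Gerchinovitz. A chaining algorithm for online nonparametric regression. *COLT*, 2015.

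[12] J. Grand-Clément, J. Kwon, and F. Orabona. Conic-lifting for learning-rate-free convex optimization. arXiv:2610.39531, 2026.

[13] A. Jacobsen and A. Cutkosky. Parameter-free mirror descent. *COLT*, 2022.

[14] S. M. Kakade and A. Y. Ng. Online bounds for Bayesian algorithms. *NIPS*, 2004.

[15] J. Kivinen and M. K. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*, 1997.

[16] H. B. McMahan and F. Orabona. Unconstrained online linear learning in Hilbert spaces: minimax algorithms and normal approximations. *COLT*, 2014.

[17] Z. Mhammedi and W. M. Koolen. Lipschitz and comparator-norm adaptivity in online learning. *COLT*, 2020.

[18] F. Orabona. Dimension-free exponentiated gradient. *NIPS*, 2013.

[19] F. Orabona and D. Pál. Coin betting and parameter-free online learning. *NIPS*, 2016.

[20] A. Rakhlin, O. Shamir, and K. Sridharan. Relax and randomize: from value to algorithms. *NIPS*, 2012.

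[21] A. Rakhlin, K. Sridharan, and A. Tewari. Online learning via sequential complexities. *JMLR*, 2015.

[22] M. Streeter and H. B. McMahan. No-regret algorithms for unconstrained online convex optimization. *NIPS*, 2012.

[23] A. S. Suggala and P. Netrapalli. Online non-convex learning: following the perturbed leader is optimal. *ALT*, 2020.

[24] M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.

[25] Z. Zhang, A. Cutkosky, and I. Ch. Paschalidis. PDE-based optimal strategy for unconstrained online learning. *ICML*, 2022.

[26] Z. Zhang, H. Yang, A. Cutkosky, and I. Ch. Paschalidis. Improving adaptive online learning using refined discretization. arXiv:2309.16044, 2023.

[27] Y. Zhao, A. Jacobsen, N. Cesa-Bianchi, and P. Zhao. Gradient-variation regret bounds for unconstrained online learning. arXiv:2604.11151, 2026.

## 7 Supplementary material

### 7.1 Proof of Lemma 1

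Let $P$ range over the finitely supported distributions. By the minimax theorem,

$$
\tau:=\max_{\varphi\in\mathcal L}\big(M(\varphi)-\sup\varphi\big)=\inf_P\max_{f\in\mathcal L}\big(M(f)-\mathbb E_Pf\big).
$$

The value $\tau$ is finite, since $0\le\tau\le\max_{\mathcal L}M$. Let $\varphi$ attain the maximum on the left, and let $P$ attain the infimum on the right within $\gamma$. For $f\in\mathcal L$ we also have $-f\in\mathcal L$. Hence, for every $y$,

$$
\mathbb E_Pf\le M(f)+\tau+\gamma\le M(f)+M(\varphi)-\varphi(y)+\gamma.
$$

Subtracting $f(y)$ gives the claim. $\square$

### 7.2 Proof of Lemma 2

The total initial weight is

$$
\sum_\alpha c_\alpha=\rho\,(\pi^2/3-1)\cdot3\cdot2\le14\rho.
$$

Suppose that the first $t-1$ rounds are well defined. In each of them $|\Delta_s|\le\delta_s$. Since $x-x^2/2\le1/2$, we get $q_t\delta_t\le W_{t-1}\le c_\alpha e^{(t-1)/2}$. So the sum defining $M_t$ converges absolutely, and $M_t$ is continuous on $\mathcal L$ by dominated convergence. Thus Lemma 1 applies in round $t$.

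Write $\eta=\eta_\alpha$. If $\delta_t>0$, the convexity of the exponential on $[-\delta_t,\delta_t]$ gives

$$
e^{\eta\Delta_t}\le\cosh(\eta\delta_t)\Big(1+\Delta_t\frac{\tanh(\eta\delta_t)}{\delta_t}\Big).
$$

The last factor is positive and $\cosh x\le e^{x^2/2}$, so $W_t\le W_{t-1}+q_t\Delta_t$. This also holds when $\delta_t=0$. Since the priors are consistent in time,

$$
\sum_{t=1}^TM_t(g_t)=-\sum_\alpha\mathbb E_{\pi_\alpha}\sum_{t=1}^Tq_t\Delta_t\le14\rho-\sum_\alpha\mathbb E_{\pi_\alpha}W_T.
$$

Now sum Lemma 1 over $t$, with $f=f_t$ and $y=X_tu$. The tolerances add up to at most $\rho$. $\square$

### 7.3 Proof of Lemma 3

We may work in the finite-dimensional span of $u,v_1,\dots,v_{kT}$. Let $S_n=A_n-\lambda I$, $y=(\langle u,v_n\rangle)_{n\le kT}$ and $C=I+K_{kT}/\lambda$. The formula for the relative entropy of two Gaussians gives

$$
2\,\mathrm{KL}(Q\|\pi)=\log\det C+\operatorname{tr}C^{-1}-kT+\frac{y^\top C^{-1}y}{\sigma^2}.
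$$

The first three terms add up to $D(\lambda)$. Moreover, $y^\top C^{-1}y=\lambda\langle u,S_{kT}A_{kT}^{-1}u\rangle\le\lambda\|u\|^2$. This proves the first claim.

For the second claim, let $b_n=A_n^{-1}v_n$ and $p_n=\langle v_n,b_n\rangle\in[0,1)$. The rank-one update formulas give

$$
A_{n-1}^{-1}-A_n^{-1}=\frac{b_nb_n^\top}{1-p_n},\qquad\frac{\det A_{n-1}}{\det A_n}=1-p_n.\tag{8}
$$

Under $Q$,

$$
\hat\omega_n-y_n=-\lambda\langle b_n,u\rangle+\sigma\sum_{l\le n}\xi_l\langle b_n,v_l\rangle.
$$

Its second moment is $\lambda^2\langle b_n,u\rangle^2+\sigma^2\nu_n$, where $\nu_n=\langle b_n,S_nb_n\rangle$. By (8), the bias terms satisfy

$$
\lambda^2\sum_n\langle b_n,u\rangle^2\le\lambda^2\sum_n\big\langle u,(A_{n-1}^{-1}-A_n^{-1})u\big\rangle\le\lambda\|u\|^2.
$$

For the variance terms, note that $\nu_n=p_n-\lambda\|b_n\|^2$. Also, $\nu_n\ge p_n^2$, because $S_n\succeq v_nv_n^\top$. Define

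$$
\Psi_n=\log\det(A_n/\lambda)-\operatorname{tr}(I-\lambda A_n^{-1}),
$$

so that $\Psi_0=0$ and $\Psi_{kT}=D(\lambda)$. Using (8) again,

$$
\begin{aligned}
\Psi_n-\Psi_{n-1}&=-\log(1-p_n)-\frac{p_n-\nu_n}{1-p_n}\\
&=-\log(1-p_n)-p_n+\frac{\nu_n-p_n^2}{1-p_n}\\
&\ge\frac{p_n^2}2+(\nu_n-p_n^2)\ \ge\ \frac{\nu_n}2.
\end{aligned}
$$

Therefore $\sum_n\nu_n\le2D(\lambda)$. $\square$

### 7.4 Proof of Lemma 4

If $a_1\ge a_2\ge\dots\ge0$, then $a_i\le\|a\|_2/\sqrt i$. Multiplying by $a_i$ and summing gives $\|a\|_2\le\sum_ia_i/\sqrt i$. Apply this with $a_i=\sqrt{\psi(s_i^2/s^2)}$, integrate over $s$, and rescale each integral. We obtain

$$
\int_0^\infty\sqrt{D(s^2)}\,ds\le\Gamma_T\int_0^\infty\sqrt{\psi(s^{-2})}\,ds.
$$

By the Cauchy–Schwarz inequality, the last integral restricted to $(0,1)$ is at most

$$
\Big(\int_0^1\psi(s^{-2})\,ds\Big)^{1/2}=\sqrt{\log2+\pi/4}<1.22.
$$

Since $\psi(z)\le z^2/2$, the part over $(1,\infty)$ is at most $1/\sqrt2$. The sum is less than 2. $\square$

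### 7.5 Proof of Corollary 1

For $z>0$ and $N\ge1$, let

$$
\bar\Lambda=1+\log N+\log(1+z)+\log(1+|\log z|).
$$

We claim that

$$
\bar\Lambda=\mathcal O(\log(1+zN))\ \text{ if }z\ge N^{-3/4},\qquad z\sqrt N\,\bar\Lambda=\mathcal O(1)\ \text{ otherwise.}\tag{9}
$$

In the first case, $zN\ge N^{1/4}\ge1$ and $|\log z|\le3\log(1+zN)$. In the second case, $z<1$, $z\sqrt N\le z^{1/3}$ and $\bar\Lambda=\mathcal O(1+\log(1/z))$. This proves (9). Now set $z=L\|u\|/\epsilon$.

(a) We have $\sum_is_i^2\le H$. By the triangle inequality for the nuclear norm, $\sum_is_i\le\sum_t\|x_t\|\le H$. Splitting the sum defining $\Gamma_T$ at $i=\lceil H\rceil$ gives

$$
\Gamma_T\le\sqrt{H(1+\log\lceil H\rceil)}+\sqrt H.
$$

Since $Y_T(u)\le\|u\|\sqrt H$, the last two terms of Theorem 1 are $\mathcal O(\epsilon z\sqrt{N\bar\Lambda})$ with $N=H$. Apply (9).

(b) Here $s_1^2\le T$ and $\sum_is_i^2\le kT$, and at most $\min(d,kT)$ of the $s_i$ are nonzero. Splitting at $i=k$ gives

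$$
\Gamma_T\le2\sqrt{kT}+\sqrt{kT\log\min(d/k,T)}.\tag{10}
$$

The last term of Theorem 1 is bounded by (9) with $N=T$. $\square$

The simplification stated after Theorem 2 follows from (9) with $z=G\|u\|/\epsilon$ and $N=T$.

For the remark after Theorem 3, take $U_0=U$ and $\epsilon=LU\sqrt T$. The function $x^2\log(2+|\log_2x|)$ is bounded on $(0,1]$, so the last term of Theorem 1 is $\mathcal O(LU\sqrt T)$ whenever $\|u\|\le U$. The second term is bounded by (10).

### 7.6 Proof of Theorem 2

Let $a_t=L_t\|X_t\|_F$. We first treat a ball of known radius.

**Lemma 5.** *For every $U>0$ there is an algorithm that draws $w_t$ from the ball of radius $U$, using only the previous rounds, and satisfies $R_T(u)=\mathcal O\big(U\sqrt{V_T\log(ekT)}\big)$ for all $T$ and all $\|u\|\le U$.*

*Proof.* By rescaling the inputs, assume $U=1$. Call $(g,a)$ a *move* if $g(w)=f(Zw)$ and $a=\|Z\|_F$ for some $f\in\mathcal L$ and some input $Z$. Taking $Z=L_tX_t$, the loss of round $t$ is, up to an additive constant, a move with $a=a_t$.

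**A potential.** Fix $v>0$, an integer $N\ge1$, and $\beta\ge\log(ekN)$. Let $\eta=\sqrt{\beta/v}$. For a bounded function $F$ on the unit ball and $0\le n\le N$, define

$$
\Phi_n(F)=\sup\ \mathbb E\sup_{\|u\|\le1}\Big[F(u)+\sum_{s=1}^n\big(2\varepsilon_s\tilde g_s(u)-\eta\tilde a_s^2\big)\Big].
$$

Here the $\varepsilon_s$ are independent random signs. The outer supremum is over all choices of moves $(\tilde g_s,\tilde a_s)$ as functions of $\varepsilon_1,\dots,\varepsilon_{s-1}$.

Fix such a choice, write $\tilde g_s=\tilde f_s\circ Z_s$, and let $H=\sum_{s\le N}\tilde a_s^2$. Run Algorithm 1, with $L=U_0=1$ and $\epsilon=1/\eta$, on the inputs $Z_s$ and the losses $-\varepsilon_s\tilde f_s$. By Theorem 1 and (2), for every sequence of signs its regret on the unit ball is at most

$$
\frac1\eta+\mathcal O\Big(\sqrt{H\beta}+\sqrt{H\log(e+\eta\sqrt H)}\Big)\le\frac{\eta H}2+\mathcal O\Big(\frac\beta\eta\Big).
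$$

The inequality uses the arithmetic–geometric mean inequality, and the fact that $x\sqrt{\log(e+x)}=o(x^2)$ applied to $x=\eta\sqrt H$. The expected loss of Algorithm 1 is zero, because its distribution in round $s$ depends only on the earlier signs. Therefore $\Phi_N(0)=\mathcal O(\beta/\eta)$.

Since the zero move is allowed, $\sup F\le\Phi_n(F)\le\sup F+\Phi_N(0)$. Moreover, $\Phi_n$ is convex and monotone, and $\Phi_n(F+c)=\Phi_n(F)+c$ for constants $c$.

**One round.** Let $\nu$ be a finitely supported distribution on moves, and let $\bar g=\mathbb E_\nu g$. For $n\ge1$, the properties above give

$$
\begin{aligned}
\inf_{\|w\|\le1}\bar g(w)+\mathbb E_\nu\big[\Phi_{n-1}(F-g)-\eta a^2\big]
&\le\mathbb E_\nu\big[\Phi_{n-1}(F+\bar g-g)-\eta a^2\big]\\
&\le\mathbb E_\nu\Big[\tfrac12\Phi_{n-1}(F+2g)+\tfrac12\Phi_{n-1}(F-2g)-\eta a^2\Big]\\
&\le\Phi_n(F).
\end{aligned}
$$

In the second line we wrote $F+\bar g-g$ as the average of $F+2\bar g$ and $F-2g$, and used convexity twice. The third line follows from the definition of $\Phi_n$, by taking $(g,a)$ as the first move.

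The unit ball is compact and metrizable in the weak topology, and every $g$ is weakly continuous. So the distributions $P$ on the ball form a compact convex set on which $P\mapsto\mathbb E_Pg$ is continuous. By the minimax theorem, there is a $P$ such that every move satisfies

$$
\Phi_{n-1}\big(F+\mathbb E_Pg-g-\eta a^2\big)\le\Phi_n(F).
$$

Start with $F=0$ and $n=N$. In each round, play this $P$, add $\mathbb E_Pg-g-\eta a^2$ to $F$, and decrease $n$ by one. Then $\sup F\le\Phi_N(0)$ at all times. On any run of at most $N$ rounds with $\sum a_t^2\le v$, the regret is therefore at most $\Phi_N(0)+\eta v=\mathcal O(\sqrt{v\beta})$.

**Restarts.** Play $0$ while $V_{t-1}=0$, which costs at most $\sqrt{V_T}$ in total. Afterwards, let $v$ and $\beta$ be the smallest integer powers of 4 with $v\ge V_{t-1}$ and $\beta\ge\log(ekt)$. Let $N=\lfloor e^{\beta-1}/k\rfloor\ge t$. Restart the strategy above whenever $(v,\beta)$ changes.

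Consider an epoch between two restarts, truncated at time $T$. Without its last round it satisfies $\sum a_t^2\le v$, so those rounds contribute $\mathcal O(\sqrt{v\beta})$. The last round contributes at most $2a_t$. If $t<T$, then $a_t^2$ is at most the next value of $v$, and if $t=T$, it is at most $V_T$. Finally, $\sqrt{v\beta}$ at least doubles at each restart and never exceeds $4\sqrt{V_T\log(ekT)}$. Summing the geometric series proves the lemma. $\square$

*Proof of Theorem 2.* For each $i\in\mathbb Z$, let expert $i$ be the algorithm of Lemma 5 with radius $U_i=2^iU_0$. Let $z_{t,i}$ be its expected loss minus $\ell_t(0)$, so that $|z_{t,i}|\le U_ia_t$. We combine these experts with the prediction $0$, following the multi-scale reduction of [7].

For $(i,m)\in\mathbb Z^2$, set

$$
\eta_m=\frac{2^{-m}}\epsilon,\qquad W_{0,i,m}=c_{i,m}=\frac{\epsilon\,2^{-|m|}}{7(1+|i|)^2}.
$$

The initial weights sum to at most $\epsilon$. In round $t$, let $q_{t,i,m}=\eta_mW_{t-1,i,m}$ if $4\eta_mU_ih_t\le1$, and let $q_{t,i,m}=0$ otherwise. Put $q_{t,i}=\sum_mq_{t,i,m}$. We follow expert $i$ with probability $p_{t,i}$, defined as follows.

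- If $\sum_iq_{t,i}\le1$, let $p_{t,i}=q_{t,i}$ and $\varphi_{t,i}=0$, and play $0$ with the remaining probability.
- Otherwise, let $j$ be the largest index with $\sum_{i\ge j}q_{t,i}>1$. Let $p_{t,i}=q_{t,i}$ for $i>j$, give the remaining probability to $j$, and let $\varphi_{t,i}=\min(U_i,U_j)$.

After the round, set

$$
\tilde z_{t,i}=z_{t,i}+a_t\varphi_{t,i},\qquad W_{t,i,m}=W_{t-1,i,m}-q_{t,i,m}\tilde z_{t,i}.
$$

Since $|\tilde z_{t,i}|\le2U_ia_t$, each weight is multiplied by a number in $[1/2,3/2]$. Hence $\sum_iq_{t,i}U_i\le(3/2)^t\epsilon/h_t$. This shows that the index $j$ exists and that the sums below converge absolutely.

In the second case, $q_{t,l}-p_{t,l}$ is nonnegative and vanishes for $l>j$, and $\sum_lp_{t,l}\varphi_{t,l}=U_j$. Therefore

$$
\sum_lp_{t,l}z_{t,l}\le\sum_lq_{t,l}z_{t,l}+a_t\sum_l(q_{t,l}-p_{t,l})\varphi_{t,l}=\sum_lq_{t,l}\tilde z_{t,l}-a_t\sup_l\varphi_{t,l}.
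$$

The same relation holds trivially in the first case. Also,

$$
\sum_t\sum_lq_{t,l}\tilde z_{t,l}\le\epsilon-\sum_{l,m}W_{T,l,m}.
$$

It follows that $R_T(0)\le\epsilon$. It also follows that, for any $i$ and $m$, the regret against expert $i$ is at most

$$
\epsilon-W_{T,i,m}-\sum_t\tilde z_{t,i}.
$$

Suppose that $4\eta_mU_iG_T\le1$. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, and then $e^x\ge x$, we get

$$
W_{T,i,m}\ge-\sum_t\tilde z_{t,i}-4\eta_mU_i^2V_T-\frac1{\eta_m}\log\frac1{c_{i,m}\eta_m}.
$$

With $\theta=1/\eta_m$, the regret against expert $i$ is thus at most

$$
\epsilon+\frac{4U_i^2V_T}\theta+\theta\log\Big(7(1+|i|)^2(1+\theta/\epsilon)^2\Big).
$$

Choose $i$ with $\|u\|\le U_i<2\|u\|$. Choose $m$ with $\theta_0\le\theta<2\theta_0$, where $\theta_0=U_i(\sqrt{V_T/\Lambda'}+4G_T)$. Then $4\eta_mU_iG_T\le1$. Moreover, $\theta\le20\|u\|G_T\sqrt T$, so the logarithm is $\mathcal O(\Lambda')$. The last display is therefore at most

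$$
\epsilon+\mathcal O\Big(\|u\|\sqrt{V_T\Lambda'}+\|u\|G_T\Lambda'\Big).
$$

Adding the regret of expert $i$ against $u$, given by Lemma 5, completes the proof. $\square$

### 7.7 Proof of Theorem 3

By scaling, assume $L=1$. We construct a random sequence that does not depend on the algorithm.

Take a maximal subset of $\{0,1\}^k$ with pairwise Hamming distances greater than $k/4$. By Hoeffding's inequality, a Hamming ball of radius $k/4$ has at most $2^ke^{-k/8}$ points. So the subset has at least $e^{k/8}$ elements, and in particular at least two. It therefore contains a set $\mathcal C$ of exactly $2^b$ words, with $\max(1,k/16)\le b\le k$.

**A test.** A test has an input $X$, an amplitude $\theta>0$ and a length $N$. It consists of $b$ stages of $N$ rounds, all with input $X$, and it selects one word of $\mathcal C$.

In each stage, split the surviving words into two equal halves $\mathcal C_0$ and $\mathcal C_1$. Writing $|y|$ for the coordinatewise absolute value, let

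$$
\phi(y)=\min\Big(\tfrac12\theta\sqrt k,\ \operatorname{dist}(|y|,\theta\mathcal C_0)\Big).
$$

This function is 1-Lipschitz. It equals $0$ when $|y|\in\theta\mathcal C_0$, and $\theta\sqrt k/2$ when $|y|\in\theta\mathcal C_1$. The losses of the stage are $-\varepsilon_t\phi$, with fresh random signs $\varepsilon_t$. If the sum $S$ of these signs is positive, $\mathcal C_1$ survives. Otherwise $\mathcal C_0$ survives.

The expected loss of any algorithm is zero. Let $c$ be the word selected at the end of the test. A competitor with $|Xu|=\theta c$ has loss $-\frac12\theta\sqrt k\max(S,0)$ in each stage. By Hölder's inequality,

$$
\mathbb E|S|\ge\frac{(\mathbb ES^2)^{3/2}}{(\mathbb ES^4)^{1/2}}\ge\sqrt{N/3}.
$$

So the expected regret of the test against such a competitor is at least

$$
b\,\theta\sqrt{kN/48}.\tag{11}
$$

**Combining the tests.** Let $K\ge0$ be the largest integer with $2^K\le\min(d/k,T^{1/4})$.

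If $K=0$, run one test with any $X$ having orthonormal rows, $\theta=U/\sqrt k$ and $N=\lfloor T/b\rfloor$. The competitor $u=\theta X^\top c$ has norm at most $U$, and (11) is at least $U\sqrt{bT/96}$.

Now let $K\ge1$. For $q=K,K-1,\dots,0$, we construct inputs $B_{q,1},\dots,B_{q,2^q}$ whose $2^qk$ rows are orthonormal. The initial family, for $q=K$, is arbitrary, and it exists because $2^Kk\le d$. Define

$$
\theta_q=\frac U{\sqrt{2^qk}},\qquad\mathcal U_q=\Big\{\theta_q\sum_{j=1}^{2^q}B_{q,j}^\top\zeta_j:\ \zeta_j\in\{\pm1\}^k\Big\}.
$$

All the elements of $\mathcal U_q$ have norm $U$.

In phase $q<K$, let $N_q=\lfloor T/(Kb2^q)\rfloor$. This is at least 1, since $K2^q\le4^K\le\sqrt T$ and $b\le\sqrt T$. For each $j\le2^q$, write $B=B_{q+1,2j-1}$ and $B'=B_{q+1,2j}$. Run a test with input $X=(B+B')/\sqrt2$, amplitude $\theta_q$ and length $N_q$. If the test selects $c$, set

$$
B_{q,j}=\frac{B+\operatorname{diag}(2c-1)B'}{\sqrt2}.
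$$

The new rows are orthonormal, and $\mathcal U_q\subseteq\mathcal U_{q+1}$. Moreover, $XB_{q,j}^\top=\operatorname{diag}(c)$ and $XB_{q,j'}^\top=0$ for $j'\ne j$. Hence $|Xu|=\theta_qc$ for every $u\in\mathcal U_q$.

It follows that any $u\in\mathcal U_0$ is consistent with the outcomes of all the tests. Since $N_q\ge T/(2Kb2^q)$, (11) shows that the expected regret against such a $u$ is at least

$$
\sum_{q=0}^{K-1}2^qb\,\theta_q\sqrt{kN_q/48}\ge U\sqrt{bKT/96}.
$$

In both cases at most $T$ rounds are used, and the remaining ones have zero loss. Hence some realization of the signs gives regret at least

$$
U\sqrt{kT\max(K,1)/1536}.
$$

Finally, the maximality of $K$ gives $\log\min(d/k,T)\le4(K+1)\le8\max(K,1)$. Therefore $1+\log\min(d/k,T)\le9\max(K,1)$, and the theorem follows from $3\sqrt{1536}<120$. $\square$
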